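\documentclass[12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\hf}{\tfrac12}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}[1]{\langle #1\rangle}

\begin{document}
\title{A spectral mixture representation of isotropic kernels in finite dimension, with the sharp range of exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langren\'e, Warin and Gruet showed that if $k(\|\bu\|^2)$ is positive definite in every dimension, then so is $k(\|\bu\|^\alpha)$ for $0<\alpha\le2$, with a spectral distribution that is a scale mixture of one stable vector. Their hypothesis excludes all compactly supported kernels and all kernels with negative values. In this paper, we assume positive definiteness in a single space $\R^n$ and determine what follows in $\R^d$. For $n\ge d+4$, we prove that $k(\|\bu\|^\alpha)$ is positive definite in $\R^d$ for every such $k$ if and only if
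\[
\frac{4d}{n+d-1}\le\alpha\le2 .
\]
The spectral distribution is then a scale mixture of one explicit vector, which is a multiplicative factor of the stable vector. We also identify all pairs with $d\le n<d+4$ for which the same range is valid. The stable representation follows by taking $n$ large. For random Fourier features, the result reduces the simulation of the new vector to that of a scalar radius, whose distribution function is given by an everywhere convergent series.
\end{abstract}

\section{Introduction}

We first set up the classes of kernels under study. Let $k:[0,\infty)\to\R$ be continuous with $k(0)>0$. We write $k\in\Phi_n$ if the isotropic kernel $K(\bu)=k(\|\bu\|^2)$ is \emph{positive definite} in $\R^n$, meaning that all matrices $(K(\mathbf{x}_i-\mathbf{x}_j))_{i,j}$ with $\mathbf{x}_i\in\R^n$ are positive semidefinite. These classes decrease with $n$, and $\Phi_\infty$ is their intersection. By Bochner's theorem, a continuous real positive definite kernel can be written as
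\[
K(\bu)=K(\mathbf{0})\,\E[\cos(\boldsymbol{\eta}^\top\bu)],
\]
where the \emph{random projection} $\boldsymbol{\eta}$ has characteristic function $K/K(\mathbf{0})$. The random Fourier features of Rahimi and Recht \cite{RR} approximate this expectation by sampling $\boldsymbol{\eta}$.

Schoenberg \cite{Sch} proved that $k\in\Phi_n$ if and only if, for some random variable $R\ge0$,
\begin{equation}\label{eq:sch}
k(x)=k(0)\,\E[\omega_n(Rx)],\qquad
\omega_n(x):=\sum_{j\ge0}\frac{(-x)^j}{j!\,(n/2)_j}=\Gamma(\tfrac n2)\,x^{\frac{2-n}4}J_{\frac n2-1}(2\sqrt x).
\end{equation}
For $\Phi_\infty$ the same holds with $e^{-x}$ in place of $\omega_n(x)$. From the latter fact, Langren\'e, Warin and Gruet \cite[Theorem~1]{LWG} deduce that for $k\in\Phi_\infty$ and $0<\alpha\le2$ the kernel
\[
K_\alpha(\bu):=k(\|\bu\|^\alpha)
\]
is positive definite in every dimension. Its random projection is $R^{1/\alpha}\bS_\alpha$, where $\bS_\alpha$ is the stable vector with characteristic function $e^{-\|\bu\|^\alpha}$. The exponent $\alpha$ is useful because it adjusts the roughness of the kernel at the origin.

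Data, however, live in one space $\R^d$, and many kernels in use there are outside $\Phi_\infty$, whose members are strictly positive and nonincreasing. Wang, Langren\'e and Chen \cite[Proposition~2 and Remark~4]{WLC} handle such kernels through mixtures of uniform distributions on spheres. That approach needs the spectral density of each kernel, and does not relate $K_\alpha$ to $K$. The differences between the classes $\Phi_n$ are studied in \cite{GMO}. We have not found an earlier result that says how much of the hypothesis $k\in\Phi_\infty$ is needed for a given $d$ and $\alpha$.

We show that this is a question about the existence of a random variable with moments of Gamma type, in the sense of Janson \cite{Jan}. For the single value $\alpha=1$, the duplication formula turns it into a positivity problem for ${}_1F_2$ functions whose answer is known: see Cho and Yun \cite{CY}, Kadankova, Simon and Wang \cite{KSW}, and Wang \cite[Proposition~4.3]{Wang}. For other $\alpha$ this reduction is unavailable. The contributions of this paper are the following.
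\begin{itemize}
\item We replace $\Phi_\infty$ by $\Phi_n$. The exponents that work in $\R^d$ for the whole class form an interval $[\alpha_{n,d},2]$, and $\alpha_{n,d}=4d/(n+d-1)$ whenever $n\ge d+4$ (Theorem~\ref{thm:main}).
\item We show that for $n<d+4$ this formula holds exactly when $n=d+1$ or $(n,d)=(4,1)$. For $n=d+2$, and for $n=d+3$ with $d\ge2$, we bound $\alpha_{n,d}$ on both sides but do not compute it.
\item We represent the random projection as $R^{1/\alpha}\bT$ with $\bT$ independent of the kernel, and compute the law of $\bT$ (Proposition~\ref{prop:sample}). The theorem of \cite{LWG} is a consequence (Corollary~\ref{cor:stable}).
\end{itemize}

Several ideas in the proofs are borrowed. Squares of Bessel functions as a source of positivity go back to Gasper \cite{Gas}. In \cite{KSW}, their Mellin transform is multiplied by infinitely divisible factors to prove existence, and oscillation at infinity is used to disprove it. We follow both steps. The criterion for infinite divisibility of Gamma ratios is standard \cite{KP}. In our problem that criterion fails for the natural factors when $\alpha<1$, and in a few other cases. We overcome this with two rational modifications of the Bessel square (Lemmas~\ref{lem:A1} and~\ref{lem:A2}).

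Section~\ref{sec:mix} gives the representation and its consequences, and Section~\ref{sec:adm} establishes the range of exponents. Section~\ref{sec:sample} deals with sampling and Section~\ref{sec:conc} concludes. Appendix~\ref{app:A} constructs the modified Bessel squares, and Appendix~\ref{app:B} proves the inequalities that go with them.

\section{Mixture representation in finite dimension}\label{sec:mix}

Fix integers $n\ge d\ge1$. Random variables appearing in a product are independent, and $G_\beta$ is a Gamma variable with shape $\beta$ and unit scale.

\begin{defn}
An exponent $\alpha>0$ is \emph{admissible} if $K_\alpha$ is positive definite in $\R^d$ for every $k\in\Phi_n$.
\end{defn}

The following parameters are used throughout:
\begin{equation}\label{eq:par}
a=\frac d2,\quad b=\frac n2,\quad p=\frac2\alpha,\quad q=p-1,\quad \rho=\frac qp,\quad \kappa=qa,\quad \nu=b-pa .
\end{equation}
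Note that $1/\rho=1+1/q$ for $\alpha<2$, and that
\begin{equation}\label{eq:crit}
\nu\ge\kappa+\hf\iff\alpha\ge\alpha^*:=\frac{4d}{n+d-1},
\end{equation}
with equality on one side exactly when there is equality on the other.

\begin{lem}\label{lem:red}
For $0<\alpha\le2$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\alpha$ is admissible;
\item[(ii)] $\omega_n(\|\bu\|^\alpha)$ is the characteristic function of a random vector $\bT$ in $\R^d$;
\item[(iii)] $y\mapsto M(iy)$ is a characteristic function on $\R$, where
\begin{equation}\label{eq:M}
M(z):=\frac{\Gamma(b)}{\Gamma(a)}\,\frac{\Gamma(a+z)\,\Gamma(1-pz)}{\Gamma(b+pz)\,\Gamma(1-z)} .
\end{equation}
\end{enumerate}
In this case $G_b^{1/\alpha}\bT\overset{d}{=}\bS_\alpha$, and $X:=\|\bT\|^2/4$ satisfies $\E[X^z]=M(z)$ for $0\le\re z<1/p$.
\end{lem}

\begin{proof}
Since $\omega_n\in\Phi_n$, (i) implies (ii). If (ii) holds and $k$ is given by \eqref{eq:sch}, conditioning on $R$ shows that $R^{1/\alpha}\bT$ has characteristic function $K_\alpha/k(0)$. This gives (i).

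Now let $\bT$ be any isotropic vector, with characteristic function $g(\|\bu\|^\alpha)$. Termwise integration gives $\E[\omega_n(G_bx)]=e^{-x}$. By injectivity of the Laplace transform, applied to $s^{b-1}g(s)$, we have $g=\omega_n$ if and only if $\E[g(G_bx)]=e^{-x}$ for all $x>0$. This says that $G_b^{1/\alpha}\bT\overset{d}{=}\bS_\alpha$.

Recall that $\bS_\alpha\overset{d}{=}\sqrt{2A_\alpha}\,\boldsymbol{N}$, where $\boldsymbol{N}$ is standard Gaussian and $A_\alpha$ is the positive variable with Laplace transform $e^{-s^{1/p}}$ \cite[Section~2.5]{ST}. Its moments are $\E[A_\alpha^z]=\Gamma(1-pz)/\Gamma(1-z)$ for $\re z<1/p$. Isotropic laws are determined by their norms, so $g=\omega_n$ if and only if $G_b^pX\overset{d}{=}A_\alpha G_a$. This holds if and only if $X>0$ almost surely and $\log X$ has characteristic function $M(iy)$. Hence (ii) and (iii) are equivalent. Taking moments in the same identity gives the last claim.
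\end{proof}

\begin{thm}\label{thm:main}
Let $n\ge d\ge1$.
\begin{enumerate}
\item[a)] The admissible exponents form a closed interval $[\alpha_{n,d},2]$.
\item[b)] If $n\ge d+4$, or $n=d+1$, or $(n,d)=(4,1)$, then
\[
\alpha_{n,d}=\frac{4d}{n+d-1}.
\]
This formula fails in every other case: $\alpha_{d,d}=2$, and
\[
\frac{4d}{2d+1}<\alpha_{d+2,d}<2\quad(d\ge1),\qquad
\frac{4d}{2d+2}<\alpha_{d+3,d}\le\frac{4d}{2d+1}\quad(d\ge2).
\]
\item[c)] Let $\alpha_{n,d}\le\alpha\le2$, and let $k\in\Phi_n$ have mixing variable $R$ in \eqref{eq:sch}. The random projection of $K_\alpha$ in $\R^d$ is
\[
\boldsymbol{\eta}_\alpha\overset{d}{=}R^{1/\alpha}\,\bT,
\]
where $\bT$ is the vector of Lemma~\ref{lem:red}, whose law depends only on $n,d,\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
We use Propositions~\ref{prop:nec}--\ref{prop:two}, proved in Section~\ref{sec:adm}.

a) The exponent $2$ is admissible because $\Phi_n\subset\Phi_d$. No $\alpha>2$ is admissible, because $\omega_n(|u|^\alpha)=1+o(u^2)$ is not constant and hence is not a characteristic function. Admissibility passes to positive limits of exponents. By Proposition~\ref{prop:nec}, an admissible $\alpha<2$ satisfies $\alpha\ge\alpha^*$. By Proposition~\ref{prop:mono}, all of $[\alpha,2]$ is then admissible. This proves a).

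b) If $n\le d+1$, then $\alpha^*\ge2$, so $\alpha_{n,d}=2$. If $n\ge d+2$, the parameters at $\alpha=\alpha^*$ are
\[
\kappa=\frac{n-d-1}4,\qquad \nu=\kappa+\hf,\qquad q=\frac{n-d-1}{2d}.
\]
Proposition~\ref{prop:rough} shows that $\alpha^*$ is admissible when $q\ge1$, which includes $(n,d)=(4,1)$ and $(5,1)$. Suppose that $q<1$. If $n\ge d+5$, then $\nu\ge\frac32$. If $n=d+4$, then $\nu=\frac54$ and $q=3/(2d)$ with $d\ge2$. In both cases $\alpha^*$ is admissible by Proposition~\ref{prop:smooth}.

In the remaining cases $\alpha^*$ violates the necessary condition \eqref{eq:amp}. To see this, use $\Gamma(1+a+\kappa)\le(1+a)^\kappa\Gamma(1+a)$, which holds for $0\le\kappa\le1$ by log-convexity. If $n=d+2$, then $\kappa=\frac14$ and $\Gamma(\frac34)>1$, so the left side of \eqref{eq:amp} is at most
\[
\sqrt{1+\frac d2}\le1+\frac d4<\frac{3d+1}\pi\le\frac{2d}\pi\Big(1+\frac1{2d}\Big)^{d+1}.
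\]
If $n=d+3$ and $d\ge2$, then $\kappa=\hf$, and it is at most
\[
1+\frac d2<\frac{9(d+1)}{4\pi}\le\frac d\pi\Big(1+\frac1d\Big)^{d+1}.
\]
Each chain ends with the right side of \eqref{eq:amp}, so $\alpha_{n,d}>\alpha^*$. The bound $\alpha_{d+2,d}<2$ is Proposition~\ref{prop:two}. Finally, if $n=d+3$, $d\ge2$ and $\alpha=4d/(2d+1)$, then $\kappa=\frac14$, $\nu=\frac54$ and $q=1/(2d)\le\frac14$. Proposition~\ref{prop:smooth} applies.

c) The characteristic function of $R^{1/\alpha}\bT$ was computed in Lemma~\ref{lem:red}.
\end{proof}

For a prescribed exponent, the theorem identifies the weakest possible hypothesis among the classes $\Phi_n$.

\begin{cor}
Let $0<\alpha<2d/(d+1)$. Then $k(\|\bu\|^\alpha)$ is positive definite in $\R^d$ for every $k\in\Phi_n$ if and only if
\[
n\ge\Big(\frac4\alpha-1\Big)d+1 .
\]
\end{cor}

\begin{proof}
The inequality is $\alpha\ge\alpha^*$. For these $\alpha$ it forces $n>d+3$.
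\end{proof}

\begin{cor}[{\cite[Theorem~1]{LWG}}]\label{cor:stable}
Let $k(x)=k(0)\E[e^{-R_\infty x}]\in\Phi_\infty$ and $0<\alpha\le2$. In every dimension, $K_\alpha$ is positive definite with random projection $R_\infty^{1/\alpha}\bS_\alpha$.
\end{cor}

\begin{proof}
Given $d$, take $n\ge d+4$ with $\alpha^*\le\alpha$. Then \eqref{eq:sch} holds with $R=R_\infty G_b$, and $R^{1/\alpha}\bT\overset{d}{=}R_\infty^{1/\alpha}\bS_\alpha$ by Lemma~\ref{lem:red}.
\end{proof}

Table~\ref{tab:ex} lists kernels obtained by integrating the series \eqref{eq:sch} against simple laws. The first and third take negative values, so no mixture of stable vectors represents them.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Mixing variable $R$ & Name & $K_\alpha(\bu)$\\\hline
$1$ & Bessel & $\omega_n(\|\bu\|^\alpha)$\\
$G_\beta$, $\beta>0$ & Kummer & ${}_1F_1(\beta;\frac n2;-\|\bu\|^\alpha)$\\
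$G_{n/2+1}$ & Laguerre & $(1-\frac2n\|\bu\|^\alpha)\,e^{-\|\bu\|^\alpha}$\\
Beta$(\beta,\gamma)$, $\beta,\gamma>0$ & Hypergeometric & ${}_1F_2(\beta;\beta+\gamma,\frac n2;-\|\bu\|^\alpha)$\\\hline
\end{tabular}
\caption{Positive definite kernels in $\R^d$ for $\alpha_{n,d}\le\alpha\le2$, with random projection $R^{1/\alpha}\bT$.}\label{tab:ex}
\end{table}

\begin{rem}
The range is sharp for the class $\Phi_n$ and, by Lemma~\ref{lem:red}, for the Bessel kernel itself. Other individual kernels may allow more exponents.
\end{rem}

\section{Admissible exponents}\label{sec:adm}

From here on $0<\alpha<2$, so $q>0$. We write $F\in\cP_x$ if $y\mapsto F(x+iy)$ is the Fourier transform of a finite nonnegative measure on $\R$. This class is closed under sums and products. If $F\in\cP_0$, then $v\mapsto F(x-v)$ belongs to $\cP_x$. Substituting $z=v/q-a$ in \eqref{eq:M}, Lemma~\ref{lem:red} says that $\alpha$ is admissible if and only if $\cG\in\cP_\kappa$, where
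\[
\cG(v):=\frac{\Gamma(v/q)}{\Gamma(\nu+v/\rho)}\cdot\frac{\Gamma(1+(\kappa-v)/\rho)}{\Gamma(1+(\kappa-v)/q)} .
\]

\subsection{Gamma ratios}

For $t>0$ set
\[
\psi_c(t)=\frac{e^{-ct}}{1-e^{-t}},\qquad \phi_c(t)=t\psi_c(t)=-\partial_c\psi_c(t).
\]
Let $F$ be a finite product of factors $\Gamma(c+\ell v)$ and $1/(v+c)$ and of their reciprocals, with $c\ge0$ and $\ell>0$. Its \emph{L\'evy function} $L(t)$ is the sum of one term per factor: $\psi_c(t/\ell)$ for $\Gamma(c+\ell v)$, $e^{-ct}$ for $1/(v+c)$, and the opposite term for a reciprocal. The following criterion is standard; compare \cite{KP}.

\begin{lem}\label{lem:levy}
If $L\ge0$, then $F\in\cP_x$ for all $x>0$. If in addition all the constants $c$ are positive, then $F\in\cP_0$.
\end{lem}

\begin{proof}
The series for the trigamma function gives $(\log F)''(v)=\int_0^\infty te^{-vt}L(t)\,dt$. Integrating twice,
\[
\frac{F(x+iy)}{F(x)}=\exp\Big(iy\frac{F'(x)}{F(x)}+\int_0^\infty(e^{-iyt}-1+iyt)\,e^{-xt}L(t)\frac{dt}t\Big).
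\]
This is a characteristic function by the L\'evy--Khintchine formula, and $F(x)>0$.
\end{proof}

In particular, the \emph{Beta factor} $\Gamma(c+\ell v)/\Gamma(c'+\ell v)$ belongs to $\cP_0$ when $0<c\le c'$.

\begin{lem}\label{lem:psi}
Fix $t>0$.
\begin{enumerate}
\item[(a)] For $c\ge\hf$, the function $\phi_c$ is decreasing and at most $1$.
\item[(b)] For $c\ge1$, the function $r\mapsto\psi_c(t/r)$ is convex on $(0,\infty)$. Hence $\psi_c(\frac t{1+r})-\psi_c(\frac tr)$ is nondecreasing in $r$. For $c=1$ this difference is at most $1/t$.
\item[(c)] For $c\ge\hf$, the function $r\mapsto\psi_c(\frac tr)-\psi_{c'}(\frac t{1+r})$ is nondecreasing on the set where $c'\ge c(1+1/r)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\phi_c(z)=e^{-(c-1/2)z}\frac{z/2}{\sinh(z/2)}$.

(b) The functions $\phi_1(z)=\frac z2\coth\frac z2-\frac z2$ and $e^{-(c-1)z}$ are positive, nonincreasing and convex. So their product $\phi_c$ is convex, and so is $\psi_c(t/r)=(r/t)\phi_c(t/r)$ as a function of $r$. Moreover $\partial_r\psi_1(t/r)=\phi_{1/2}(t/r)^2/t\le1/t$.

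(c) Differentiation gives $t\,\partial_r\psi_c(t/r)=H(ct/r,t/r)$, where
\[
H(w,z)=e^{-w}\big(w\phi_0(z)+\phi_{1/2}(z)^2\big).
\]
We have $\phi_0=\frac z2\coth\frac z2+\frac z2$, so $\phi_0'\ge\hf$. Also $(\phi_{1/2}^2)'=-\phi_{1/2}^2\,(\coth\frac z2-\frac2z)\ge-\frac z6$. Finally $\phi_{1/2}^2=\phi_0\phi_1$ and $\phi_1\ge1-\frac z2$. In the region $w\ge z/2$ it follows that
\[
\partial_zH\ge e^{-w}\Big(\frac w2-\frac z6\Big)\ge0,\qquad
\partial_wH=e^{-w}\phi_0\,(1-w-\phi_1)\le0 .
\]
Put $z_1=t/r>z_2=t/(1+r)$. The hypothesis reads $c'z_2\ge cz_1$. Thus $H(cz_1,z_1)\ge H(cz_1,z_2)\ge H(c'z_2,z_2)$, which is the claim.
\end{proof}

\subsection{Necessity and monotonicity}

\begin{prop}\label{prop:nec}
If $\alpha$ is admissible, then $\nu\ge\kappa+\hf$. In case of equality, moreover,
\begin{equation}\label{eq:amp}
\bigg(\frac{\Gamma(1+a+\kappa)}{\Gamma(1+a)\,\Gamma(\kappa+\hf)}\bigg)^2\ge\frac{p^{d+1}}{\pi q}.
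\end{equation}
\end{prop}

\begin{proof}
Put $\mu=\kappa+\hf$, and suppose that $\cG\in\cP_\kappa$ and $\nu\le\mu$. Increasing $b$, and with it $\nu$, by any real amount multiplies $M$ by a Beta factor and preserves $\cG\in\cP_\kappa$. If $\nu<\mu$, we may therefore assume $0<\mu-\nu<\min(\hf,2\kappa)$.

Let $\Theta=\rho^{1/\rho}q^{-1/q}$ and $C_0=q\rho^{\nu-1}\Theta^{-\kappa}$. Stirling's formula gives, uniformly in vertical strips as $|\operatorname{Im}v|\to\infty$,
\[
\Theta^{-2v}\cG(v)=C_0\frac{\Gamma(\mu-v)}{\Gamma(\nu+\hf+v)}+E(v),\qquad
E(v)=O\big(|v|^{\mu-\nu-\frac32-2\re v}\big).
\]
With $\lambda=\mu+\nu-\hf$, Weber's integral \cite[\S13.24]{Wat} reads
\[
\frac{\Gamma(\mu-v)}{\Gamma(\nu+\hf+v)}=\int_0^\infty x^{\mu-\lambda/2}J_\lambda(2\sqrt x)\,x^{-v-1}dx .
\]
It converges absolutely for $(\mu-\nu)/2<\re v<\mu$, and so on the line $\re v=\kappa$. The remainder $E$ is integrable on that line. By Fourier inversion, $\cG\in\cP_\kappa$ implies that the continuous function
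\[
f(x)=C_0\,x^{\mu-\lambda/2}J_\lambda(2\sqrt x)+\frac1{2\pi i}\int_{\kappa-i\infty}^{\kappa+i\infty}E(v)\,x^v\,dv
\]
is nonnegative. As $\mu-\nu<\hf$, the contour can be moved to $\re v=-\epsilon$ for a small $\epsilon>0$. It crosses only the simple pole of $\cG$ at $0$, and the new integral is $O(x^{-\epsilon})$. Hence, as $x\to\infty$,
\[
f(x)=\frac{C_0}{\sqrt\pi}\,x^{\frac{\mu-\nu}2}\Big(\cos\big(2\sqrt x-\tfrac{\pi\lambda}2-\tfrac\pi4\big)+o(1)\Big)+\frac{q\,\Gamma(1+a+\kappa)}{\Gamma(\nu)\Gamma(1+a)}+o(1).
\]
If $\nu<\mu$, this takes negative values, a contradiction. If $\nu=\mu$, the constant term must be at least $C_0/\sqrt\pi$. In that case $C_0=q^{1/2}p^{a+1/2}$, and we obtain \eqref{eq:amp}.
\end{proof}

\begin{prop}\label{prop:mono}
If $\alpha$ is admissible and $\alpha<\alpha'<2$, then $\alpha'$ is admissible.
\end{prop}

\begin{proof}
Let $r<r'$ be the values of $1/q$ for $\alpha$ and $\alpha'$. Up to a positive constant, $M(-rv)=N_r(v)\widetilde N_r(-v)$, where
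\[
N_r(v)=\frac{\Gamma(1+(1+r)v)}{\Gamma(1+rv)},\qquad \widetilde N_r(v)=\frac{\Gamma(a+rv)}{\Gamma(b+(1+r)v)} .
\]
The L\'evy function of $N_{r'}/N_r$ is nonnegative by Lemma~\ref{lem:psi}(b). Proposition~\ref{prop:nec} gives $b\ge pa=a(1+1/r)$, and $a\ge\hf$. So the L\'evy function of $\widetilde N_{r'}/\widetilde N_r$ is nonnegative by Lemma~\ref{lem:psi}(c). Both ratios belong to $\cP_0$. Condition (iii) of Lemma~\ref{lem:red} therefore passes from $\alpha$ to $\alpha'$.
\end{proof}

\subsection{Sufficiency}

For $\nu>0$ and $0<\re v<\nu$, the Weber--Schafheitlin formula \cite[\S13.41]{Wat} states that
\begin{equation}\label{eq:WS}
W_\nu(v):=\int_0^\infty J_{\nu-1/2}(s)^2\,s^{-2v}ds=\frac1{2\sqrt\pi}\,\frac{\Gamma(v)\,\Gamma(\nu-v)}{\Gamma(v+\hf)\,\Gamma(\nu+v)} .
\end{equation}
Thus $W_\nu\in\cP_x$ for $0<x<\nu$. For $\nu\ge\kappa+\hf$ we factor
\begin{equation}\label{eq:fac}
\cG(v)=2\sqrt\pi\,q\;W_\nu(v)\,F_1(v)\,F_2(\kappa-v)\,\frac{\Gamma(\kappa+\hf-v)}{\Gamma(\nu-v)},
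\end{equation}
where
\[
F_1(v)=\frac{\Gamma(1+v/q)\,\Gamma(\hf+v)\,\Gamma(\nu+v)}{\Gamma(1+v)\,\Gamma(\nu+v/\rho)},\qquad
F_2(w)=\frac{\Gamma(1+w/\rho)}{\Gamma(1+w/q)\,\Gamma(\hf+w)} .
\]
The last quotient in \eqref{eq:fac} is a Beta factor in $\kappa-v$, so it lies in $\cP_\kappa$. The L\'evy functions of $F_1$ and $F_2$ are
\begin{align*}
L_1(t)&=\psi_1(qt)-\psi_\nu(\rho t)+\psi_\nu(t)+\psi_{1/2}(t)-\psi_1(t),\\
L_2(t)&=\psi_1(\rho t)-\psi_1(qt)-\psi_{1/2}(t).
\end{align*}
With $r=1/q$ we have $qt=t/r$ and $\rho t=t/(1+r)$. Also $L_2=0$ at $q=1$, and $\partial_\nu L_1=\phi_\nu(\rho t)-\phi_\nu(t)$. Regarding $q$ and $\nu$ as independent variables, Lemma~\ref{lem:psi} gives:
\begin{align}
&L_2\ge0\text{ for }q\le1,\text{ and }L_2\le0\text{ for }q\ge1;\label{eq:L2}\\
&L_1\text{ is nondecreasing in }\nu\ge\hf;\label{eq:L1nu}\\
&L_1\text{ is nonincreasing in }q\in(0,\nu-1].\label{eq:L1q}
\end{align}
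When $L_1$ or $L_2$ takes negative values, we transfer a rational factor from $F_1F_2$ to $W_\nu$.

\begin{prop}\label{prop:rough}
If $q\ge1$ and $\nu=\kappa+\hf$, then $\alpha$ is admissible.
\end{prop}

\begin{proof}
Here $\nu=(1+qd)/2\ge p/2\ge1$. Take $\delta\in[0,\frac14]$ from Lemma~\ref{lem:B1}, and put $\beta=(1+\delta+4\delta^2)/2$ and $w=\kappa-v$. Since $\nu-v=w+\hf$, formula \eqref{eq:fac} writes $\cG$ as a positive multiple of
\[
\bigg[W_\nu(v)\frac{(\nu-v)(v+\beta)}{(\nu(1+\delta)-v)(v+\hf)}\bigg]
\bigg[F_1(v)\frac{v+\hf}{v+\beta}\bigg]
\bigg[F_2(w)\frac{w+\hf+\nu\delta}{w+\hf}\bigg].
\]
The first bracket is in $\cP_\kappa$ by Lemma~\ref{lem:A2}. The other two have nonnegative L\'evy functions, in $v$ and $w$ respectively, by Lemma~\ref{lem:B1}. Hence $\cG\in\cP_\kappa$ by Lemma~\ref{lem:levy}.
\end{proof}

\begin{prop}\label{prop:smooth}
Let $q\le1$ and $\nu\ge\kappa+\hf$. Then $\alpha$ is admissible if $\nu\ge\frac32$, and also if $\nu=\frac54$ and $q\in(0,\frac14]\cup\{\frac3{10},\frac38,\frac12,\frac34\}$.
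\end{prop}

\begin{proof}
By \eqref{eq:fac} and \eqref{eq:L2}, it suffices to show that $W_\nu F_1\in\cP_\kappa$.

For $\nu\ge\frac32$ we show that $L_1\ge0$. By \eqref{eq:L1nu} and \eqref{eq:L1q}, we may take $\nu=\frac32$ and $\hf\le q\le1$. The function $\Delta=\psi_1-\psi_{3/2}=\int_1^{3/2}\phi_c\,dc$ is decreasing. Using this and Lemma~\ref{lem:psi}(b), with $x=e^{-t}$,
\begin{align*}
L_1(t)&=\psi_{3/2}(qt)-\psi_{3/2}(\rho t)+\Delta(qt)-\Delta(t)+\psi_{1/2}(t)\\
&\ge\psi_{3/2}(t/2)-\psi_{3/2}(t/3)+\psi_{1/2}(t)
=\frac{x^{3/4}+x^{5/4}-x^{5/6}-x^{7/6}}{1-x}.
\end{align*}
This is nonnegative because $c\mapsto x^c$ is convex.

For $\nu=\frac54$, take $\gamma,\beta_1,\beta_2$ from Lemma~\ref{lem:B2}, and set
\[
Q(v)=\frac{(v+\beta_1)(v+\beta_2)}{(v+\hf)(v+\gamma)} .
\]
Then $W_\nu Q\in\cP_\kappa$ by Lemma~\ref{lem:A1}, and $F_1/Q$ has a nonnegative L\'evy function by Lemma~\ref{lem:B2}.
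\end{proof}

\begin{prop}\label{prop:two}
If $n=d+2$, every $\alpha<2$ sufficiently close to $2$ is admissible.
\end{prop}

\begin{proof}
Here $\nu=1-\kappa$, and $\kappa\to0$ as $\alpha\to2$. Assume $\kappa\le\frac18$, so that $q\le1$, and put $\epsilon=\frac14-\kappa$. Then
\[
\cG(v)=2\sqrt\pi\,W_{3/4}(v+\epsilon)\,F_2(\kappa-v)\,
\frac{\Gamma(v/q)\,\Gamma(v+\epsilon+\hf)\,\Gamma(\nu+v)}{\Gamma(v+\epsilon)\,\Gamma(\nu+v/\rho)} .
\]
The factors involving $W_{3/4}$ and $F_2$ are in $\cP_\kappa$. The last quotient has L\'evy function
\[
L_3(t)=1+\psi_1(qt)-\psi_{1-\kappa}(\rho t)+e^{\kappa t}\psi_1(t)-\frac{e^{\kappa t}}{2\cosh(t/4)} .
\]
Lemma~\ref{lem:psi}(a,b) gives $\psi_{1-\kappa}(\rho t)\le\psi_1(qt)+1/t+\kappa$. Together with $e^{\kappa t}\ge1+\kappa t$, this yields
\[
L_3(t)\ge\Big(\frac12\coth\frac t2-\frac1t\Big)-\kappa\big(1-\phi_1(t)\big)-\frac{e^{\kappa t}-1}{2\cosh(t/4)} .
\]
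The first term is at least $c_1\min(t,1)$, and the two subtracted terms are at most $c_2\kappa\min(t,1)$, for absolute constants $c_1,c_2>0$. So $L_3\ge0$ for small $\kappa$.
\end{proof}

\section{Sampling the random projections}\label{sec:sample}

By Theorem~\ref{thm:main}, a frequency for $K_\alpha$ is the product of $R^{1/\alpha}$, the radius $\|\bT\|$, and a uniform point of the unit sphere of $\R^d$. The radius can be drawn by inverting the following function, which is the same for all kernels in $\Phi_n$.

\begin{prop}\label{prop:sample}
Let $\alpha<2$ be admissible. For all $s>0$,
\[
\mathbb{P}(\|\bT\|>s)=\frac{\Gamma(n/2)}{\Gamma(d/2)}\sum_{j\ge1}
\frac{(-1)^{j-1}\,\Gamma\big(\frac{d+j\alpha}2\big)}{j!\;\Gamma\big(1-\frac{j\alpha}2\big)\,\Gamma\big(\frac n2+j\big)}\Big(\frac2s\Big)^{j\alpha},
\]
where $1/\Gamma$ vanishes at the nonpositive integers.
\end{prop}

\begin{proof}
The reflection formula gives
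\[
M(z)=\frac{\Gamma(b)}{\Gamma(a)}\,\frac{\sin\pi z}{\sin\pi pz}\,\frac{\Gamma(z)\Gamma(a+z)}{\Gamma(pz)\Gamma(b+pz)} .
\]
Let $z=\xi+iy$ with $\xi\ge1/(2p)$, and suppose that $|y|\ge1$ or $p\xi\in\mathbb{Z}+\hf$. The quotient of sines is then $O(e^{-\pi q|y|})$. Stirling's formula yields $|M(z)|\le C^{1+\xi}|z|^{a-b-2q\xi}$, with $C$ independent of $z$. Mellin inversion and Lemma~\ref{lem:red} now give the absolutely convergent integral
\[
\mathbb{P}(X>x)=\frac1{2\pi i}\int_{\re z=1/(2p)}M(z)\,x^{-z}\frac{dz}z .
\]
Move the line to $\re z=(N+\hf)/p$. By the bound on $M$, the new integral tends to $0$ as $N\to\infty$. The residues at $z=j/p$, with $x=s^2/4$, give the series.
\end{proof}

\section{Conclusion}\label{sec:conc}

The mixture representation of $k(\|\bu\|^\alpha)$ in $\R^d$ does not require positive definiteness in all dimensions. For $\alpha<2d/(d+1)$, it holds throughout $\Phi_n$ exactly when $n\ge(4/\alpha-1)d+1$. For larger $\alpha\le2$, the dimension $n=d+4$ is always enough. The stable vector is replaced by its factor $\bT$, and the mixing variable is Schoenberg's.

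The exact values of $\alpha_{d+2,d}$, and of $\alpha_{d+3,d}$ for $d\ge2$, remain open. It would also be useful to have a simulation formula for $\bT$ that avoids numerical inversion.

\begin{thebibliography}{99}
\bibitem{CY} Y.-K. Cho and H. Yun. Newton diagram of positivity for ${}_1F_2$ generalized hypergeometric functions. \emph{Integral Transforms Spec. Funct.} 29 (2018), 527--542.
\bibitem{Gas} G. Gasper. Positive integrals of Bessel functions. \emph{SIAM J. Math. Anal.} 6 (1975), 868--881.
\bibitem{GMO} L. Golinskii, M. Malamud and L. Oridoroga. Radial positive definite functions and Schoenberg matrices with negative eigenvalues. \emph{Trans. Amer. Math. Soc.} 370 (2018), 1--25.
\bibitem{Jan} S. Janson. Moments of Gamma type and the Brownian supremum process area. \emph{Probab. Surv.} 7 (2010), 1--52.
\bibitem{KSW} T. Kadankova, T. Simon and M. Wang. On some new moments of Gamma type. \emph{Statist. Probab. Lett.} 165 (2020), 108854.
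\bibitem{KP} D. B. Karp and E. G. Prilepkina. Completely monotonic gamma ratio and infinitely divisible $H$-function of Fox. \emph{Comput. Methods Funct. Theory} 16 (2016), 135--153.
\bibitem{LWG} N. Langren\'e, X. Warin and P. Gruet. A spectral mixture representation of isotropic kernels with application to random Fourier features. arXiv:2411.02770.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{Advances in Neural Information Processing Systems} 20 (2007).
\bibitem{ST} G. Samorodnitsky and M. S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.
\bibitem{Sch} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39 (1938), 811--841.
\bibitem{Wang} M. Wang. Moments of Gamma type and three-parametric Mittag-Leffler function. arXiv:2410.19330.
\bibitem{WLC} X. Wang, N. Langren\'e and W. Chen. Signed random Fourier features for fast density estimation with indefinite kernels. arXiv:2608.29265.
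\bibitem{Wat} G. N. Watson. \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press, 1944.
\end{thebibliography}

\appendix

\section{Modified Bessel squares}\label{app:A}

In this appendix $0<\re v<\nu$, and we write
\[
\widehat f(v)=\int_0^\infty f(s)\,s^{-2v-1}ds,\qquad \theta=s\frac d{ds},\qquad g(s)=sJ_{\nu-1/2}(s)^2 .
\]
Thus $\widehat g=W_\nu$. If $f\ge0$ and its integral converges in this strip, then $\widehat f\in\cP_x$ for $0<x<\nu$.

\begin{lem}\label{lem:A1}
Let $0<\gamma<\nu$ and $\beta_1\beta_2=\gamma/2$. Suppose that $C:=\beta_1+\beta_2-\gamma-\hf$ satisfies $0\le C\le4(\nu-\gamma)$. Then, for $0<x<\nu$,
\[
W_\nu(v)\,\frac{(v+\beta_1)(v+\beta_2)}{(v+\hf)(v+\gamma)}\in\cP_x .
\]
\end{lem}

\begin{proof}
Let $V=J_{\nu+1/2}^2/s$ and $Z=J_{\nu-1/2}J_{\nu+1/2}$. The recurrence
\begin{equation}\label{eq:rec}
J_{\nu-1/2}=J_{\nu+1/2}'+\frac{\nu+\hf}sJ_{\nu+1/2}
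\end{equation}
gives $2Z=(\theta+2\nu+2)V$. By \eqref{eq:WS} and an integration by parts,
\[
\widehat V(v)=W_{\nu+1}(v+1)=\frac{v\,W_\nu(v)}{(v+\hf)(v+\nu)(v+\nu+1)},\qquad \widehat Z=(v+\nu+1)\widehat V .
\]
Since $(v+\beta_1)(v+\beta_2)=(v+\hf)(v+\gamma)+Cv$, the function in the statement equals
\[
\big(\widehat g+C\widehat Z+C(\nu-\gamma)\widehat V\big)+C(\nu-\gamma)(\nu+1-\gamma)\frac{\widehat V}{v+\gamma}.
\]
The second summand is in $\cP_x$ because $\widehat V$ and $1/(v+\gamma)$ are. The first is the transform of
\[
s\Big(J_{\nu-1/2}+\frac C{2s}J_{\nu+1/2}\Big)^2+C\Big(\nu-\gamma-\frac C4\Big)V\ge0 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:A2}
Let $\nu\ge1$, $0\le\delta\le\frac14$ and $2\beta=1+\delta+4\delta^2$. Then, for $0<x<\nu$,
\[
W_\nu(v)\,\frac{(\nu-v)(v+\beta)}{(\nu(1+\delta)-v)(v+\hf)}\in\cP_x .
\]
\end{lem}

\begin{proof}
Put $s_0=\nu+\hf$ and $\lambda=2\nu(1+\delta)$, and define
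\[
A(s)=\frac2s\int_0^sg(u)\,du,\qquad D=s_0A-g,\qquad Ih(s)=s^\lambda\int_s^\infty h(u)\,u^{-\lambda-1}du .
\]
The operator $I$ preserves inequalities and inverts $\lambda-\theta$ on functions bounded at infinity. By Fubini's theorem, $\widehat A=W_\nu/(v+\hf)$, $\widehat D=W_\nu\,(\nu-v)/(v+\hf)$ and $\widehat{ID}=\widehat D/(\lambda-2v)$. So the function in the statement is $\widehat f$, where
\[
f=(\lambda+2\beta)\,ID-D .
\]
We prove that $f\ge0$, first on $[s_0,\infty)$ and then on $(0,s_0]$.

\emph{Step 1: $s\ge s_0$.} The function $y=\sqrt s\,J_{\nu-1/2}$ satisfies $g=y^2$ and $y''=-(1-m/s^2)y$, where $m=\nu(\nu-1)$. In this proof let $Z=yy'/s$ and $V=y^2/s^2$. Lommel's integral takes the form
\begin{equation}\label{eq:lommel}
A=y'^2+(1-m/s^2)y^2-Z .
\end{equation}
Indeed, $s$ times the right side vanishes at $0$ and has derivative $2y^2$. Consequently
\[
\theta A=2g-A,\qquad \theta Z=A-2g+2mV,\qquad \theta V=2Z-2V .
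\]
Let $E=A-\delta(Z+\frac\lambda2V)$. These three identities and $\lambda+1+\delta=2s_0(1+\delta)$ give
\[
(\lambda-\theta)E=2(1+\delta)D-\frac\delta2\big(\lambda(\lambda+2)-4m\big)V\le2(1+\delta)D .
\]
Since $E$ is bounded at infinity, $E\le2(1+\delta)ID$. Put $\varepsilon=2\delta^2/(1+\delta)$ and $c=\delta(s_0+\varepsilon)$. Then $\lambda+2\beta=2(1+\delta)(s_0+\varepsilon)$, so
\[
f\ge(s_0+\varepsilon)E-D=g+\varepsilon A-c\Big(Z+\frac\lambda2V\Big).
\]
For $s\ge s_0$ we have $s^2\ge m$, and \eqref{eq:lommel} yields
\begin{equation}\label{eq:quad}
f\ge\Big(1-\frac{c\lambda}{2s^2}\Big)y^2-\frac{c+\varepsilon}s\,yy'+\varepsilon\,y'^2 .
\end{equation}
Now $\frac85\delta^2\le\varepsilon\le\frac25\delta\le\frac1{10}$ and $s\ge s_0\ge\frac32$. Therefore
\[
\frac cs\le\frac{16}{15}\delta,\qquad \frac\lambda{2s}\le\frac54,\qquad 1-\frac{c\lambda}{2s^2}\ge\frac23,\qquad \frac{c+\varepsilon}s\le\frac43\delta .
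\]
As $(\frac43\delta)^2\le4\cdot\frac23\cdot\frac85\delta^2$, the quadratic form in \eqref{eq:quad} is nonnegative.

\emph{Step 2: $s\le s_0$.} A Bessel function of positive order and its derivative are positive for positive arguments below the order \cite[\S15.3]{Wat}. With \eqref{eq:rec}, this shows that $J_{\nu\pm1/2}\ge0$ on $(0,s_0]$. On this interval,
\[
(sD)'=(\theta+1)D=(2\nu-\theta)g=2s^2J_{\nu-1/2}J_{\nu+1/2}\ge0 .
\]
Since $sD\to0$ at $0$, we get $D\ge0$ there. It follows that
\[
(\lambda-\theta)f=(\theta+1)D+(2\beta-1)D\ge0 .
\]
So $s^{-\lambda}f$ is nonincreasing on $(0,s_0]$. It is nonnegative at $s_0$ by Step~1, and hence on the whole interval.
\end{proof}

\section{Inequalities for the L\'evy functions}\label{app:B}

Let $\dist x$ be the distance from $x$ to the nearest integer, and let $S_c(x)=\sum_{j\ge0}(x-c-j)_+$. We use the identities
\begin{gather}
e^{-ct}=t^2\int_0^\infty e^{-tx}(x-c)_+\,dx,\qquad
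\psi_c(\ell t)=t^2\int_0^\infty e^{-tx}\,\ell S_c(x/\ell)\,dx,\label{eq:lap}\\
S_c(x)=\hf(x-c+\hf)^2-\hf\dist{x-c+\hf}^2\qquad(x\ge c-1).\label{eq:S}
\end{gather}
For \eqref{eq:S}, note that both sides vanish on $[c-1,c]$, are piecewise linear, and gain one unit of slope at each point $c+j$.

\begin{lem}\label{lem:B1}
Let $q\ge1$ and $\nu\ge p/2$. Put $\delta=(q-1)/p^2$ if $q\le3$, and $\delta=\frac14$ if $q>3$. Then $0\le\delta\le\frac14$, and for all $t>0$,
\begin{align}
L_1(t)-e^{-t/2}+e^{-(1+\delta+4\delta^2)t/2}&\ge0,\label{eq:B1}\\
L_2(t)+e^{-t/2}-e^{-(1/2+\nu\delta)t}&\ge0.\label{eq:B2}
\end{align}
\end{lem}

\begin{proof}
The bound on $\delta$ follows from $8(q-1)\le(q+1)^2$.

\emph{Proof of \eqref{eq:B1}.} By \eqref{eq:L1nu} we may take $\nu=p/2$. Let $x=e^{-t/2}$. Then $\psi_{p/2}(t)=x^q\psi_{1/2}(t)$ and $\psi_{p/2}(\rho t)=x^q(1+\psi_1(\rho t))$, whence
\[
L_1(t)=\frac x{1+x}-\frac{x^q}{1+x^q}-x^qL_2(t).
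\]
Put $q_0=\min(q,3)$ and $h=(q_0-1)/4$. Since $L_2\le0$, $h\le1$ and $2h\le q_0$,
\[
L_1(t)\ge\frac x{1+x}-\frac{x^{q_0}}{1+x^{q_0}}
=x(1-x^h)\,\frac{(1+x^h)(1+x^{2h})}{(1+x)(1+x^{q_0})}\ge x(1-x^h).
\]
It remains to check that $\delta(1+4\delta)\le h$. For $q>3$ both sides equal $\hf$. For $q\le3$ it follows from $1+4\delta\le q\le p^2/4$.

\emph{Proof of \eqref{eq:B2} for $q\le3$.} Here $\hf+\nu\delta\ge\hf+\frac{q-1}{2p}=\rho$. With $\tau=\rho t$, the left side of \eqref{eq:B2} is therefore at least
\[
\psi_2(\tau)-\psi_1\Big(\frac\tau{1-\rho}\Big)-\psi_{3/2}\Big(\frac\tau\rho\Big).
\]
For fixed $\tau$, this is concave in $\rho\in[\hf,\frac34]$ by Lemma~\ref{lem:psi}(b). It vanishes at $\rho=\hf$. At $\rho=\frac34$, with $x=e^{-\tau}$, it equals
\[
\frac{x^3+x^5-x^{10/3}-x^{14/3}}{1-x^4}\ge0 .
\]
So it is nonnegative in between.

\emph{Proof of \eqref{eq:B2} for $q>3$.} By \eqref{eq:lap}, it suffices to show that
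\[
P(x)=\rho S_1(x/\rho)-qS_1(x/q)-S_{3/2}(x)-(x-\hf-\nu\delta)_+
\]
is nonnegative. We have $P(0)=0$. Almost everywhere on $[0,\hf+\nu\delta]$,
\[
P'(x)\ge\lfloor x+x/q\rfloor-\lfloor x/q\rfloor-\lfloor x\rfloor\ge0 .
\]
For $x\ge\hf+\nu\delta$, the last two terms of $P$ add up to $\nu\delta-S_{1/2}(x)$. Then \eqref{eq:S} gives
\[
P(x)\ge\Big(\frac{x^2}{2\rho}-\frac x2\Big)-\Big(\frac{x^2}{2q}-\frac x2+\frac q8\Big)-\frac{x^2}2+\nu\delta=\frac\nu4-\frac q8\ge0 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:B2}
Let $\nu=\frac54$ and $q\in(0,\frac14]\cup\{\frac3{10},\frac38,\frac12,\frac34\}$. There are $\gamma,\beta_1,\beta_2>0$ satisfying the hypotheses of Lemma~\ref{lem:A1} such that, for all $t>0$,
\[
\widetilde L(t):=L_1(t)+e^{-\beta_1t}+e^{-\beta_2t}-e^{-t/2}-e^{-\gamma t}\ge0 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:L1q}, the parameters for $q=\frac14$ also serve for all smaller $q$. Five values of $q$ remain, and we choose the parameters as in the table below. Expanding each $\psi_c$ in a geometric series writes $\widetilde L$ as a sum of terms $\pm e^{-ct}$. The last column lists, with their signs, the rates $c<\frac34$ that remain after cancellation.
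\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{cc|cccc|l}
q&\rho&\gamma&\beta_1&\beta_2&C&\text{signed rates below }\frac34\\\hline
\frac34&\frac37&\frac12&\frac12&\frac12&0&+\frac12,\ -\frac{15}{28}\\
\frac12&\frac13&\frac12&\frac5{12}&\frac35&\frac1{60}&+\frac35\\
\frac38&\frac3{11}&\frac38&\frac{15}{44}&\frac{11}{20}&\frac7{440}&+\frac{11}{20},\ -\frac{27}{44}\\
\frac3{10}&\frac3{13}&\frac3{10}&\frac3{11}&\frac{11}{20}&\frac1{44}&+\frac3{11},\ -\frac{15}{52},\ -\frac{27}{52},\ +\frac{11}{20},\ +\frac35\\
\frac14&\frac15&\frac12&\frac9{20}&\frac59&\frac1{180}&+\frac59,\ -\frac{13}{20}
\end{array}
\]
In every row $\beta_1\beta_2=\gamma/2$ and $0\le C\le4(\nu-\gamma)$.

Let $P(x)$ be the sum of $\pm(x-c)_+$ over all terms $\pm e^{-ct}$ of $\widetilde L$. By \eqref{eq:lap} and an integration by parts,
\[
\widetilde L(t)=t^3\int_0^\infty e^{-tx}\Big(\int_0^xP\Big)dx .
\]
It suffices to prove that $\int_0^xP\ge0$ for all $x$.

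\emph{The range $x\le\frac34$.} The last column shows that $P\ge0$ on $[0,\frac34]$, except when $q=\frac3{10}$. In that case $P\ge0$ on $[0,\frac{15}{52}]$, $P=\frac9{572}$ on $[\frac{15}{52},\frac{27}{52}]$, and $P\ge\frac9{572}-\frac2{65}>-\frac9{572}$ on $[\frac{27}{52},\frac34]$. The last two intervals have equal length, so again $\int_0^xP\ge0$.

\emph{The range $x\ge\frac34$.} Here
\[
P(x)=qS_1(x/q)-\rho S_{5/4}(x/\rho)+S_{5/4}(x)+S_{1/2}(x)-S_1(x)-C .
\]
Put $\xi=x-\frac34$ and $\zeta=x/q$. Using \eqref{eq:S}, $x/\rho=x+\zeta$ and $\dist{u-\hf}=\hf-\dist u$, we find
\[
P(x)=\frac9{32}(1-\rho)-\frac{\dist x}2-\frac{\dist\xi^2}2+\frac q2\dist\zeta\big(1-\dist\zeta\big)+\frac\rho2\dist{\xi+\zeta}^2-C .
\]
The triangle inequality $\dist{\xi+\zeta}\ge|\dist\xi-\dist\zeta|$ and $\dist\xi\le\hf$ give
\[
\dist\zeta(1-\dist\zeta)+\dist{\xi+\zeta}^2\ge\dist\xi^2 .
\]
Since $q\ge\rho$, we obtain
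\[
P(x)\ge(1-\rho)\Big(\frac9{32}-\frac{\dist\xi^2}2\Big)-\frac{\dist x}2-C .
\]
For every $l\ge0$,
\[
\int_{3/4}^{3/4+l}\dist x\,dx\le\frac l4,\qquad \int_0^l\dist\xi^2d\xi\le\frac l9 .
\]
By periodicity it is enough to check these for $l\le1$. The first holds because $\dist x-\frac14$ has mean zero, and is negative on $(\frac34,\frac54)$ and positive on $(\frac54,\frac74)$. The second is clear for $l\le\hf$. For $l=1-u\ge\hf$ it reads $\frac u9-\frac{u^3}3\le\frac1{36}$, and the left side is at most $\frac2{81}$. Therefore
\[
\int_{3/4}^{3/4+l}P\ge l\Big(\frac{65}{288}(1-\rho)-\frac18-C\Big).
\]
In the first row of the table the bracket equals $\frac1{252}$. In the other rows $\rho\le\frac13$ and $C\le\frac1{44}$, so it is at least $\frac{11}{432}-\frac1{44}>0$.
\end{proof}

\end{document}
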